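\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ub}{\mathbb U}
\newcommand{\T}{\mathcal T}
\newcommand{\nn}{\langle n\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\NC}{NC}

\title[Truncations and Quantum Isomorphism]{Truncations of Kronecker Powers of Haar Unitary Matrices and Quantum Isomorphism of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much of a large graph $G$ can be read from the limiting eigenvalue distributions of the random matrices
\[
\Pi\,U^{\otimes2}\,\Pi_G\,U^{\otimes2*}\,\Pi .
\]
Here $U$ is an $n\times n$ Haar unitary matrix, $\Pi_G$ is the coordinate projection onto the ordered edges of $G$, and $\Pi$ ranges over all deterministic projections. The answer is exactly the homomorphism densities of planar bipartite graphs. Thus the blow-ups of two bipartite graphs of equal order are indistinguishable if and only if the graphs are quantum isomorphic, a condition that is undecidable. If $\Pi$ may also act on a third tensor factor of dimension $d$, the answer is unchanged for $d=n^{o(1)}$, while for $d\ge n^\varepsilon$ all homomorphism densities are determined.
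\end{abstract}

\maketitle

\section{Introduction}

Rotate a subspace at random and measure the angles that it makes with fixed subspaces of our choice. What can be learned about the original subspace? If the rotation is Haar distributed on the full unitary group, only its dimension can be learned. In high dimensions the squared cosines of the angles then follow the MANOVA law of Wachter~\cite{Wac80}, as asymptotic freeness predicts~\cite{Voi91}.

Farrell and Nadakuditi~\cite{FN15} replaced the rotation by a Kronecker power and studied
\begin{equation}\label{eq:FN}
\Pi_1U^{\otimes k}\Pi_2U^{\otimes k*}\Pi_1 ,
\end{equation}
where $U$ is Haar distributed on the unitary group $\Ub(n)$. The arXiv version of their paper states a MANOVA law for arbitrary projections $\Pi_1,\Pi_2$. In that generality a further hypothesis is needed: for $k=2$, $\Pi_1=P\otimes I$ and $\Pi_2=I\otimes Q$, the matrix~\eqref{eq:FN} is itself a projection. (We use no result of~\cite{FN15}. For the MANOVA law when coordinates are sampled at random, see~\cite{Kun23}.) The spectrum of~\eqref{eq:FN} therefore remembers more about $\Pi_2$ than its rank, and we ask exactly what it remembers.

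We answer this question for $k=2$ when $\Pi_2$ selects the columns of $U\otimes U$ indexed by the edges of a graph. The answer comes from the theory of nonlocal games. Atserias et al.~\cite{AMR19} introduced quantum isomorphism of graphs and showed that it is strictly weaker than isomorphism. Using work of Slofstra~\cite{Slo20}, they also showed that it is undecidable. Man\v{c}inska and Roberson~\cite{MR20} characterized it by homomorphism counts from planar graphs. We prove that the limiting spectra of~\eqref{eq:FN} determine a bipartite graph of given order, blown up to $n$ vertices, precisely up to quantum isomorphism. With $k=3$ and the same graph placed on the first two factors, they determine it up to isomorphism. We also locate the transition between these two behaviors.

The closest earlier work concerns the forward problem. Tensor free probability~\cite{CGL24,NP25} computes limits of locally rotated matrices whose tensor trace invariants converge after normalization, a hypothesis that arbitrary projections need not satisfy. Estimates that are uniform over entangled coefficients appear in~\cite{CGP22,CY26}. They make the crossing terms negligible when the rest of the space is much smaller than the random factor. In~\eqref{eq:FN} the rest of the space is at least as large, some crossing terms survive, and we must find out which. Links between planar diagrams, random matrices and quantum symmetry are familiar from subfactor theory~\cite{GJS10}, but to our knowledge the inverse problem considered here has not been posed.

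\section{Main results}

Graphs are finite and simple, and $\nn:=\{1,\dots,n\}$. We write $\Tr$ for the trace and $\tr$ for the normalized trace. For a graph $G$ on $\nn$ with adjacency matrix $A_G$, let $\Pi_G$ be the projection onto the span of the vectors $e_x\otimes e_y$ with $x$ adjacent to $y$. For an orthogonal projection $\Pi$ on $\C^n\otimes\C^n\otimes\C^d$, set
\[
B_G:=U^{\otimes2}\Pi_GU^{\otimes2*},\qquad \T(G,\Pi):=\Pi\,(B_G\otimes I_d)\,\Pi .
\]
For $d=n^{k-2}$ this is~\eqref{eq:FN} with $\Pi_2=\Pi_G\otimes I$. The principal case is $d=1$.

Fix positive integers $d_n$. Two sequences of graphs $G_n,G_n'$ on $\nn$ are \emph{isospectral} if
\[
\tr f(\T(G_n,\Pi_n))-\tr f(\T(G_n',\Pi_n))\longrightarrow0\quad\text{almost surely}
\]
for every continuous $f$ and every sequence of deterministic projections $\Pi_n$ on $\C^n\otimes\C^n\otimes\C^{d_n}$. The density $t(H,G)$ is the probability that a uniformly random map from the vertices of $H$ to those of $G$ sends edges to edges. This definition also applies to a multigraph $H$, and gives $0$ if $H$ has a loop.

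\begin{theorem}\label{thm:main}
Let $G_n,G_n'$ be graphs on $\nn$.
\begin{enumerate}
\item[(a)] Suppose that $\log d_n/\log n\to0$, as is the case when $d_n=1$. The sequences are isospectral if and only if $t(H,G_n)-t(H,G_n')\to0$ for every planar bipartite graph $H$.
\item[(b)] Suppose that $d_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. The sequences are isospectral if and only if $t(H,G_n)-t(H,G_n')\to0$ for every graph $H$.
\end{enumerate}
\end{theorem}

The \emph{blow-up} $G^{(n)}$ of a graph $G$ on $\Z_a$ is the graph on $\nn$ in which two vertices are adjacent when their residues modulo $a$ are. Clearly $t(H,G^{(n)})\to t(H,G)$. The product $G\times G'$ has adjacency matrix $A_G\otimes A_{G'}$, and $t(H,G\times G')=t(H,G)t(H,G')$. A \emph{magic unitary} is a square matrix of projections in a nonzero unital $C^*$-algebra whose rows and columns sum to $1$. Two graphs are \emph{quantum isomorphic} if $uA_G=A_{G'}u$ for some magic unitary $u$.

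\begin{theorem}\label{thm:quantum}
Let $G$ and $G'$ have the same number of vertices.
\begin{enumerate}
\item[(a)] If $\log d_n/\log n\to0$, their blow-ups are isospectral if and only if $G\times K_2$ and $G'\times K_2$ are quantum isomorphic. For bipartite $G,G'$ this holds if and only if $G$ and $G'$ are quantum isomorphic.
\item[(b)] For every other sequence $d_n$, their blow-ups are isospectral if and only if $G$ and $G'$ are isomorphic.
\item[(c)] For $d_n=1$ there are non-isomorphic bipartite graphs of equal order with isospectral blow-ups, and it is undecidable whether two given graphs have isospectral blow-ups.
\end{enumerate}
\end{theorem}

Our last theorem shows that undecidability is already present for one explicit choice of rows. Let $P_n$ project onto the first $\lfloor pn\rfloor$ coordinates of $\C^n$. The nonzero eigenvalues of $\T(G^{(n)},P_n\otimes P_n)$ are then the nonzero squared singular values of a submatrix of $U\otimes U$.

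\begin{theorem}\label{thm:corner}
For $p\in(0,1)$ the empirical spectral distribution of $\T(G^{(n)},P_n\otimes P_n)$ converges almost surely to a deterministic law $\nu_{G}$. If $p$ is transcendental, then bipartite graphs $G,G'$ of equal order are quantum isomorphic if and only if
\[
\nu_{G\times G}=\nu_{G\times G'}=\nu_{G'\times G'} .
\]
For each such $p$, for instance $p=1/\pi$, no algorithm decides whether two given graphs have the same law $\nu$.
\end{theorem}

\subsection{Remarks}
These results concern the global eigenvalue distribution; we claim no local law. The projections that prove necessity in Theorem~\ref{thm:main} are not coordinate projections, and we do not know whether coordinate projections would suffice in part (a). For $d=1$ the proof uses the fact that both Kronecker factors are the same matrix $U$. We leave open the cases of independent factors and of hypergraphs on three or more factors.

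\subsection{Outline of the Approach}
Section~\ref{sec:exp} expands the moments of $\T(G,\Pi)$ in the densities $t(H,G)$. An estimate for chord diagrams shows that the coefficient of $H$ in the $m$th moment is $O(d^m/n)$ unless $H$ is planar and bipartite. This gives sufficiency.

Necessity is harder for $d=1$, because a moment of a single matrix adds up all ways of reassembling the faces of a plane graph into a sphere. The flip of the two tensor factors commutes with $B_G$, and so it carries one bit across each edge. In Section~\ref{sec:planar} we subdivide the edges and write a code in these bits that leaves only one assembly. Section~\ref{sec:all} shows that a third factor of dimension $n^\varepsilon$ lets edges cross. The theorems are proved in Section~\ref{sec:proofs}.

\section{The Moment Expansion}\label{sec:exp}

We write $B$ for both $B_G$ and $B_G\otimes I_d$. Let $F$ be the flip of $\C^n\otimes\C^n$; then $FB=BF$. Set
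\[
\Delta_m(n,d):=\sup_\Pi\big|\E\tr(\Pi B_{G_n})^m-\E\tr(\Pi B_{G_n'})^m\big|,
\]
where $\Pi$ ranges over the projections on $\C^n\otimes\C^n\otimes\C^d$.

\begin{lemma}\label{lem:basic}
\textnormal{(i)} Isospectrality holds if and only if $\Delta_m(n,d_n)\to0$ for every $m\geq1$.

\textnormal{(ii)} If $d\le d'$, then $\Delta_m(n,d)\le2\Delta_m(n,d')$.

\textnormal{(iii)} If $X$ acts on $\C^n\otimes\C^n\otimes\C^d$ and $X^2=0$, then
\[
\big|\E\tr(XB_{G_n})^m-\E\tr(XB_{G_n'})^m\big|\le(2\|X\|)^m\Delta_m(n,d).
\]
\end{lemma}

\begin{proof}
(i) The function $U\mapsto\tr(\Pi B)^m$ is $4m/\sqrt n$-Lipschitz in the Hilbert--Schmidt norm. By concentration on $\Ub(n)$~\cite{MM13}, it deviates from its mean by more than $s$ with probability at most $2e^{-cn^2s^2/m^2}$, where $c>0$ is absolute. Now use the Borel--Cantelli lemma and polynomial approximation on $[0,1]$.

(ii) Take the direct sum of $\lfloor d'/d\rfloor$ copies of $\Pi$ and a zero block. This multiplies both moments by $\lfloor d'/d\rfloor d/d'\ge1/2$.

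(iii) We may assume $\|X\|=1/2$. Write a singular value decomposition as $X=\sum_i\cos\theta_i\sin\theta_i\,\xi_i\eta_i^*$. Since $X^2=0$, the $\xi_i$ and $\eta_i$ together are orthonormal. For $|z|=1$, the projection $\Pi_z$ onto the span of the vectors $z\cos\theta_i\,\xi_i+\sin\theta_i\,\eta_i$ equals $zX+\bar zX^*$ plus a constant matrix. Hence $\tr(XB)^m$ is the $m$th Fourier coefficient of $\tr(\Pi_zB)^m$.
\end{proof}

Fix contractions $D_1,\dots,D_m$ on $\C^n\otimes\C^n\otimes\C^d$. Define a linear functional on $M_n(\C)^{\otimes2m}$, whose tensor factors we call \emph{slots}, by
\[
\Lambda(y_1\otimes\dots\otimes y_{2m}):=\tr\prod_{j=1}^mD_j\,(y_{2j-1}\otimes y_{2j}\otimes I_d).
\]
For $\sigma\in S_{2m}$ let $\#\sigma$ be its number of cycles, and put $|\sigma|:=2m-\#\sigma$. Let $P_\sigma$ be the operator permuting the slots by $\sigma$, and set $Q_\sigma:=n^{-|\sigma|}P_\sigma$. Let $H_\sigma$ be the multigraph whose vertices are the cycles of $\sigma$ and whose $j$th edge joins the cycles containing $2j-1$ and $2j$.

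For $n\geq 2m$ the Weingarten formula~\cite{CS06} reads
\[
\E\,U^{\otimes2m}YU^{\otimes2m*}=\sum_{\tau,\sigma}n^{-2m-|\tau|}w_n(\tau)\Tr(YP_\sigma^*)P_\tau P_\sigma ,
\]
where $w_n(\tau)=w(\tau)+O(n^{-2})$ for constants $w(\tau)$. Since $\Tr(\Pi_G^{\otimes m}P_\sigma^*)=n^{\#\sigma}t(H_\sigma,G)$, we obtain
\begin{equation}\label{eq:exp}
\E\tr(D_1B\cdots D_mB)=\sum_{\tau,\sigma\in S_{2m}}w_n(\tau)\,\Lambda(Q_\tau Q_\sigma)\,t(H_\sigma,G).
\end{equation}

If $u$ is Haar distributed on $\Ub(n)$, then $\E\,u\otimes u^*=F/n$. Factor $\tau$ and $\sigma$ into $|\tau|$ and $|\sigma|$ transpositions, and use an independent $u$ for each. This writes $\Lambda(Q_\tau Q_\sigma)$ as the expected normalized trace of a \emph{chord word}. By this we mean a product of deterministic contractions and of letters $u_i,u_i^*$, in which each letter occurs once and acts on one of the two factors $\C^n$. In particular,
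\begin{equation}\label{eq:one}
|\Lambda(Q_\tau Q_\sigma)|\le1 .
\end{equation}
Place the letters of a chord word in order around a circle and join $u_i$ to $u_i^*$ by a chord. The \emph{crossing graph} has the chords as its vertices, and two chords are adjacent when they cross.

\begin{lemma}\label{lem:odd}
If the crossing graph has a shortest odd cycle of length $\ell=2r+1$, then the expected normalized trace of the chord word has modulus at most $d^r/n$.
\end{lemma}

\begin{proof}
The cycle is induced. Condition on the unitaries of all other chords and absorb them into the contractions. After absorbing flips as well, all letters act on the first factor. Number the letters by $\Z_{2\ell}$.

We claim that, after a rotation, the chords are $\{2i,2i+3\}$. This is clear for $\ell=3$. For $\ell\ge5$, the other chords not crossing a given chord form a connected graph, so they lie on one side of it. The opposite side then contains exactly two endpoints, and every chord has the form $\{j,j+3\}$. The chords through $j+1$ and $j+2$ do not cross each other, which forces them to be $\{j-2,j+1\}$ and $\{j+2,j+5\}$. The claim follows.

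Let $C_j$ be the contraction preceding the $j$th letter. Integrating the unitaries gives $n^{-\ell-2}d^{-1}Z$, where
\[
Z=\sum_{a,b,c}\ \prod_{j\in\Z_{2\ell}}(C_j)_{(a_j,b_j,c_j),(a_{g(j)},b_{j+1},c_{j+1})},\qquad
g(j)=\begin{cases}j+4,&j\text{ even},\\ j-2,&j\text{ odd}.\end{cases}
\]
Thus $C_j$ sends one wire to $C_{g(j)}$ and two wires to $C_{j+1}$. We use the backward-edge bound of Collins and Yuan~\cite{CY26}, in the following form. Give $C_j$ a real height $h_j$, and cut each wire that does not go strictly upward. The remaining network is acyclic, so it is a product of permutations of factors and of the $C_j$ tensored with identities. It is therefore a contraction on the tensor product of the cut wires, and $Z$ is its trace. Hence $|Z|$ is at most the product of the dimensions of the cut wires.

Let $h_j$ be the fractional part of $j\alpha$, where $\alpha=(r+1)/(2\ell)$. Modulo $1$, a wire $j\to j+1$ rises by $\alpha$, a wire $j\to j+4$ by $1/\ell$, and a wire $j\to j-2$ by $r/\ell$. These numbers lie in $(0,1)$. The wires of each tensor factor form closed cycles, so the number cut equals the sum of their rises. This sum is $r+1$ for each of the three factors. Thus $|Z|\le(n^2d)^{r+1}$, which proves the lemma.
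\end{proof}

\begin{lemma}\label{lem:vanish}
If $H_\sigma$ has no loop and is not both planar and bipartite, then $|\Lambda(Q_\tau Q_\sigma)|\le d^m/n$ for every $\tau$.
\end{lemma}

\begin{proof}
Condition on the unitaries that represent $\tau$. Factor $\sigma$ into $|\sigma|<2m$ transpositions. These form a forest on the slots whose components are the cycles of $\sigma$. On the circle, mark $2m$ disjoint arcs in order, the $s$th containing the letters of slot $s$.

If the crossing graph is bipartite, draw one class of chords inside the circle and the other outside. Contract the marked arcs and the chords, and delete the gap following each even slot. The result is a plane drawing of $H_\sigma$. So if $H_\sigma$ is not planar, Lemma~\ref{lem:odd} applies.

Suppose instead that $H_\sigma$ has a cycle of odd length $\ell\ge3$. Let $t_i$ transpose the two slots that the cycle uses at its $i$th vertex. The $t_i$ lie in distinct cycles of $\sigma$, so $Q_\sigma=Q_{\sigma'}Q_{t_1}\cdots Q_{t_\ell}$ with $\sigma'=\sigma t_1\cdots t_\ell$. Condition also on the unitaries that represent $\sigma'$. At each edge of the cycle we find two neighboring letters, belonging to consecutive chords and acting on different factors. They commute, so we may write them in either order. Exchanging them changes whether these two chords cross, and affects no other pair. We can therefore make all consecutive chords cross, and Lemma~\ref{lem:odd} applies again.
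\end{proof}

We also need the leading term of~\eqref{eq:exp} when the $D_j$ are Kronecker products. We use standard facts on the lattice $\NC(m)$ of noncrossing partitions and its M\"obius function $\mu$; see~\cite[Lectures 9--11 and 23]{NS06}. Identify a partition with the permutation that cycles each block in increasing order, and let $\gamma_0:=(1\,2\cdots m)$. For $\omega=(\omega_0,\omega_1)\in\NC(m)^2$, the Kreweras complement $\bar\omega_c:=\gamma_0\omega_c^{-1}$ has $m+1-\#\omega_c$ cycles. Letting $\omega_0$ act on the odd slots and $\omega_1$ on the even slots defines the bipartite multigraph $H_\omega$. We draw it in the plane with the blocks of $\omega_0$ inside a circle and those of $\omega_1$ outside.

Let $H$ be a plane multigraph without loops or isolated vertices. Choose a noncrossing partition $\pi_v$ of the cyclically ordered edges at each vertex $v$. Splitting every $v$ into the blocks of $\pi_v$ gives a plane multigraph $H^\pi$. Define
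\[
\kappa(H,G):=\sum_\pi t(H^\pi,G)\prod_v\mu(\pi_v,1_v),
\]
where $1_v$ is the partition with one block. This quantity is multiplicative over components, and M\"obius inversion gives
\begin{equation}\label{eq:inv}
t(H,G)=\sum_\pi\kappa(H^\pi,G).
\end{equation}
For a permutation $\rho$, let $\tr_\rho[a]$ denote the product of $\tr(a_{j_1}\cdots a_{j_s})$ over its cycles $(j_1\cdots j_s)$.

\begin{lemma}\label{lem:product}
For fixed $m$, uniformly in $G$ and in contractions $a_j,b_j\in M_n(\C)$,
\[
\E\tr\prod_{j=1}^m(a_j\otimes b_j)B=\sum_{\omega\in\NC(m)^2}\tr_{\bar\omega_0}[a]\,\tr_{\bar\omega_1}[b]\,\kappa(H_\omega,G)+O(1/n).
\]
\end{lemma}

\begin{proof}
Put $\Gamma=(1\,3\cdots2m-1)(2\,4\cdots2m)$ and $\omega=\tau\sigma$. Contracting indices gives
\[
\Lambda(Q_\tau Q_\sigma)=n^{|\Gamma|-|\sigma|-|\omega\sigma^{-1}|-|\Gamma\omega^{-1}|}\,\tr_{\Gamma\omega^{-1}}[a_1,b_1,\dots,a_m,b_m].
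\]
The exponent is at most zero. It vanishes exactly when $\sigma\le\omega$ in $\NC(m)^2$, and in that case $w(\tau)=\mu(\sigma,\omega)$. Finally, $\sum_{\sigma\le\omega}\mu(\sigma,\omega)t(H_\sigma,G)=\kappa(H_\omega,G)$.
\end{proof}

\section{Recovering Planar Graphs}\label{sec:planar}

Fix the sequences $G_n,G_n'$. Call a bounded function $f$ on graphs \emph{determined} if $f(G_n)-f(G_n')\to0$. Linear combinations, products and uniform limits of determined functions are determined.

An edge is \emph{inner} if both of its ends have degree at least two. The first lemma is a uniform version of the familiar device of replacing an edge by a combination of paths; compare~\cite{LS09}.

\begin{lemma}\label{lem:subdivide}
Let $H$ be a graph without isolated vertices and let $L\ge1$. Then $t(H,\cdot)$ is a uniform limit of linear combinations of functions $t(H^*,\cdot)$, where $H^*$ arises by replacing the edges of $H$ with paths of odd lengths at least $L$. If $H$ is plane, the same holds for $\kappa$, with only the inner edges replaced.
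\end{lemma}

\begin{proof}
Both $t$ and $\kappa$ extend multilinearly to assignments of an $n\times n$ matrix to each edge, in place of $A_G$. For $t$, put $T=A_G/n$. For $\kappa$, put $T=CA_GC/n$, where $C$ projects onto the vectors with sum zero. In both cases $\|T\|\le1$, and the entries of $nT^k$ have modulus at most $2^k$ for $k\geq1$.

Suppose that $s$ edges are to be replaced. For polynomials $f_1,\dots,f_s$ without constant term, let $\Phi(f_1,\dots,f_s)$ be the value of $t$ or $\kappa$ when the $i$th of these edges carries $nf_i(T)$. We claim that $\Phi(z^{L_1},\dots,z^{L_s})$ is the value for the subdivision with lengths $L_i\geq1$. This is immediate for $t$. When every edge carries a matrix of rank one, $\kappa$ is a product over the vertices of free cumulants of functions on $\nn$. A free cumulant of order at least two is unchanged when an argument is centered, and the cumulant of order two is the covariance. The claim for $\kappa$ follows by multilinearity.

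Let $N(\sum c_kz^k):=\sum2^k|c_k|$. For every $i$,
\[
|\Phi(f_1,\dots,f_s)|\le c_H\sup_{[-1,1]}|f_i|\ \prod_{j\ne i}N(f_j).
\]
Indeed, $H$ and all the $H^\pi$ are simple. Once every variable except the ends $x,y$ of the $i$th edge is fixed, the other edges contribute a product $g(x)h(y)$, and we can use the operator norm of $f_i(T)$.

The odd polynomials $z(1-(1-z^2)^k)^L$ are divisible by $z^L$ and tend to $z$ uniformly on $[-1,1]$ as $k\to\infty$. Choose $f_1,f_2,\dots$ among them in turn, so that $\sup_{[-1,1]}|f_i-z|\prod_{j<i}N(f_j)\le\delta$. Telescoping gives $|\Phi(f_1,\dots,f_s)-\Phi(z,\dots,z)|\le c_Hs2^s\delta$ for all $G$.
\end{proof}

The next fact is known; see~\cite{FOP95}. We include a short proof.

\begin{lemma}\label{lem:curve}
For every connected plane bipartite graph with $m\geq1$ edges there is a simple closed curve that avoids the vertices and crosses each edge exactly once. When the edges are numbered along such a curve, the graph becomes $H_\omega$ for some $\omega\in\NC(m)^2$.
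\end{lemma}

\begin{proof}
Small circles around the vertices of one color class are disjoint and together cross each edge once. As long as there are several curves, some face meets two of them, because the dual graph is connected. Merge two curves by a thin band inside that face. Eventually one curve remains. The half-edges on either side of it form disjoint stars in a disc, and so define a noncrossing partition.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $\Delta_k(n,1)\to0$ for every $k$. Let $H$ be a connected plane bipartite graph with $m\ge2$ edges. There is an $L$ such that $\kappa(H^*,\cdot)$ is determined whenever $H^*$ arises by replacing the inner edges of $H$ with paths of odd lengths at least $L$.
\end{lemma}

\begin{proof}
\emph{Step 1: the polygons.}
Call the vertices of $H$ of degree at least two \emph{hubs}. The inner edges form a connected graph on the hubs. Take a curve for this graph as in Lemma~\ref{lem:curve}, drawing the pendant edges short enough to miss it. Divide each inner edge in three, so that the curve crosses the middle part. Around each hub draw a small circle crossing all of its edges, and merge it into the curve by a thin band running alongside one inner edge. (If $H$ is a star, use the circle alone.) Finally, let the curve zigzag across each middle part, with a new vertex between consecutive crossings, until the path has the required length. We now have a simple closed curve that crosses each of the $M$ edges of $H^*$ once.

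Number the edges along this curve, write $H^*=H_\omega$, and put $\rho_c:=\bar\omega_c$. The blocks of $\omega_c$ are the vertices of \emph{color} $c\in\Z_2$. Cut the sphere along $H^*$ into polygons. Between the edges $j-1$ and $j$ the curve traverses one polygon, entering by a side $j^-$ and leaving by a side $j^+$. We recover the sphere by gluing $j^+$ to $(j+1)^-$.

The corner of color $c$ on the side $j^+$ lies between $j^+$ and $\rho_c(j)^-$. Call it \emph{capped} if $\rho_c(j)=j$, that is, if the curve passes directly from one of its sides to the other. The corners at the interior vertices of a subdivided edge form two \emph{banks}, one on each side of the path. Our curve has two properties:
\begin{itemize}
\item at each hub, at most one corner is uncapped;
\item each vertex of a zigzag has exactly one capped corner, and these corners alternate between the two banks.
\end{itemize}

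\emph{Step 2: the test matrices.}
On each subdivided edge choose $3(14m+1)$ vertices, called \emph{marks}. Make the distances between consecutive marks even, at least $4$, and distinct throughout the graph. If $s$ is the sum of all these distances, keep every mark at distance more than $s+2$ from both ends of its path. This is possible when $L$ is large. The capped corners of the marks of one path all lie on the same bank, which we call the \emph{first} bank.

Give each edge of $H^*$ a bit. Along a subdivided edge the bits alternate, except that the two edges at a mark have equal bits. Pendant edges have bit $0$. Each side of a polygon inherits the bit of its edge. Given a set $S$ of marks, complement the bits on the two sides that form the uncapped corner of each mark in $S$. Let $\alpha_j,\beta_j$ be the resulting bits of $j^-,j^+$. Their total sum is even.

Call a corner \emph{flat} if its two sides have equal bits. The neighbors of a complemented corner on its bank are capped. Hence, for every $S$:
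\begin{itemize}
\item[(F)] both corners at a mark are flat, and every other flat corner on a bank is capped and lies on a second bank.
\end{itemize}

Choose $2M$ orthogonal subspaces of $\C^n$ of dimension $\theta n:=\lfloor n/(2M)\rfloor$, indexed by the pairs $(j,c)$, and a system of matrix units $E$ between them. Set
\[
x_{j,c}:=E_{(j,c),(\rho_c(j),c)},\qquad X_j:=F^{\alpha_j}(x_{j,0}\otimes x_{j,1})F^{\beta_j}.
\]
If $X_jX_k\ne0$, then $\rho_0(j)=\rho_1(j)=k$, and some polygon has only two sides. This is impossible, since $H^*$ is simple and connected and $M\ge2$. Thus $X=\sum_jz_jX_j$ satisfies $X^2=0$. Apply Lemma~\ref{lem:basic}(iii) with $|z_j|=1$ and extract the coefficient of $z_1\cdots z_M$. It follows that
\begin{equation}\label{eq:Sigma}
\Sigma(G):=\sum_S(-1)^{|S|}\sum_\gamma\E\tr\big(X_1BX_{\gamma(1)}B\cdots X_{\gamma^{M-1}(1)}B\big)
\end{equation}
is determined, where $\gamma$ ranges over the $M$-cycles. We will show that only $(S,\gamma)=(\emptyset,\gamma_0)$ survives in the limit.

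Say that $\gamma$ \emph{folds} the corner between $j^+$ and $k^-$ if $\gamma(j)=k$. Suppose that $\gamma$ folds the uncapped corner of a mark. Adding that mark to $S$, or removing it, changes the sign and leaves $F^{\beta_j}BF^{\alpha_k}$ unchanged. Such $\gamma$ therefore cancel from~\eqref{eq:Sigma}, and we discard them.

\emph{Step 3: the surviving terms are spheres.}
Given $(S,\gamma)$, define $\phi_j\in\Z_2$ by $\phi_1=0$ and
\begin{equation}\label{eq:bits}
\beta_j+\phi_j=\alpha_{\gamma(j)}+\phi_{\gamma(j)} .
\end{equation}
This is consistent because the bits have even sum. Since $FB=BF$, the trace in~\eqref{eq:Sigma} is unchanged if each $X_j$ is replaced by $x_{j,\phi_j}\otimes x_{j,1+\phi_j}$.

Now apply Lemma~\ref{lem:product}, with the factors in the order $\gamma$. A product of distinct matrices $x_{j,c}$ has normalized trace $\theta$ if it runs in order around one cycle of $\rho_0$ or $\rho_1$, and has trace zero otherwise. So at most one pair $\omega'$ has a nonzero coefficient. Call $(S,\gamma)$ \emph{admissible} if there is such a pair. The other terms are $O(1/n)$.

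Fix an admissible $(S,\gamma)$ that has not been discarded. The matrices of each cycle lie in one tensor factor, so $\phi$ is constant on the cycles of $\rho_0$ and $\rho_1$, and hence on each polygon. Glue $j^+$ to $\gamma(j)^-$ for every $j$, in such a way that corners with the same value of $c+\phi$ meet. The result is a connected closed surface whose vertices are the cycles of $\omega_0'$ and $\omega_1'$. There are $2M+2-\#\rho_0-\#\rho_1$ of them, just as for $H^*$. The numbers of edges and faces are also unchanged, so the surface is a sphere.

No corner on a bank is folded. Indeed, folding a capped corner would give $\gamma(j)=j$. A folded corner is flat by~\eqref{eq:bits}, so by (F) only uncapped corners of marks remain, and those folds were discarded. We also note the following consequence of the gluing rule:
\begin{itemize}
\item[(C)] if all corners at a vertex of the new sphere are capped, their indices $j$ form a cycle of $\gamma$, so the vertex has degree $M$.
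\end{itemize}

\emph{Step 4: part of every path is glued correctly.}
A vertex of degree one in the new sphere is a folded corner. Only $2m$ corners lie off the banks, so there are at most $2m$ such vertices. Euler's formula gives $\sum_v(\deg v-2)\le2m$. Hence the vertices of degree at least three contain at most $12m$ corners. Call a bank corner \emph{regular} if it lies at a vertex of degree two whose other corner, its \emph{partner}, is also on a bank. At most $14m$ bank corners are not regular.

Consequently the first bank of each path has a stretch of regular corners running through three consecutive marks. This stretch is glued to a stretch of a single bank. By~\eqref{eq:bits}, two partners are both flat or both not flat. By (C), they are not both capped. So (F) shows that the partners of our three marked corners are corners of marks, and that no other mark lies between them. The two distances identify these marks and their order. Each of the three marks is therefore matched with itself, and the stretch is glued exactly as in $H^*$.

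In particular, corners of equal color meet along this stretch, so $\phi$ takes the same value on both sides of every inner edge of $H$. Any two faces of $H$ are connected by crossing inner edges. Hence $\phi=0$, and all glued sides have equal bits.

\emph{Step 5: everything is glued correctly.}
In each of these stretches choose one edge not incident to a mark, and glue the chosen edges first. We obtain the original sphere slit open along one tree for each hub. Each tree consists of legs issuing from its hub, and a leg is either a pendant edge or an initial part of a subdivided edge. This surface is connected and has one boundary circle for each hub. The remaining gluings must pair sides on the same circle, without crossings, since otherwise they would create a handle.

Fix a hub $v$. Starting at a corner of $v$, read the bits around its circle as a word in the group $\langle g_0,g_1\mid g_0^2=g_1^2=1\rangle$. Label each boundary vertex by the product read so far. The pairing is noncrossing and matches equal bits, so identified vertices have equal labels.

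The corners of $v$ have label $1$, and no other boundary vertex does. To see this, note that the label at distance $i\geq1$ along a leg is the product of the first $i$ letters of that leg, with the last letter changed at a complemented corner. On a pendant edge this is a single letter. Any other leg begins with an alternating word of length more than $s+2$ and continues for at most $s$ further letters, so it cannot cancel to $1$.

Thus the corners of $v$ are identified only with each other. At most one of them is uncapped, so by (C) they form a single vertex. In a noncrossing gluing, the sides between two identified corners are paired among themselves. Hence the boundary of each leg is paired with itself. Since bank corners are not folded, the only consecutive sides of this interval that can be paired are the two at its middle. The only noncrossing pairing with this property is the nested one, which is the gluing of $H^*$.

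We conclude that $\gamma=\gamma_0$, and the equality of glued bits then forces $S=\emptyset$. This pair is admissible, with $\omega'=\omega$. Therefore
\[
\Sigma(G)=\theta^{\#\rho_0+\#\rho_1}\kappa(H^*,G)+O(1/n)
\]
uniformly in $G$. Since $\theta\to1/(2M)$, the lemma follows.
\end{proof}

\section{Recovering All Graphs}\label{sec:all}

With a third tensor factor we can prescribe the order of the matrices in a trace directly.

\begin{lemma}\label{lem:words}
For deterministic $W_1,\dots,W_m\in\Ub(n^2d)$, the values of $\E\tr\prod_jW_jBW_j^*$ for $G_n$ and $G_n'$ differ by at most $c_m\max_{k\le m}\Delta_k(n,2md)$, where $c_m$ depends only on $m$.
\end{lemma}

\begin{proof}
Take further unitaries $V_1,\dots,V_m$. Let $J_j^\pm$ map $\C^{n^2d}$ into the $j$th pair of summands of $(\C^{n^2d})^{\oplus2m}$ by $\xi\mapsto(W_j^*\xi,\pm V_j^*\xi)$. Put $X=\sum_{j\in\Z_m}J_j^+(J_{j+1}^-)^*$. Then $X^2=0$, $\|X\|=2$, and
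\[
\tr(XB)^m=\tfrac12\tr\prod_j(W_jBW_j^*-V_jBV_j^*).
\]
Apply Lemma~\ref{lem:basic}(iii) and average over independent Haar distributed $V_j$. This bounds the difference for $\E\tr\prod_j(W_jBW_j^*-qI)$, where $q=\tr B=t(K_2,G)$. The same argument and Lemma~\ref{lem:basic}(ii) handle every subproduct. The two values of $q$ differ by at most $\Delta_1(n,2md)$. To finish, write each factor as $(W_jBW_j^*-qI)+qI$ and expand.
\end{proof}

Order the edges of a graph $H$ as $e_1,\dots,e_m$. Two distinct vertices are \emph{interlaced} if there are $i<j<k<l$ such that one lies in $e_i$ and $e_k$ and the other in $e_j$ and $e_l$. An \emph{$r$-layout} is such an ordering together with $r$-element sets $I_v\subset\Z_{2r+1}$, where $I_v\cap I_w=\emptyset$ whenever $v$ and $w$ are adjacent or interlaced.

\begin{lemma}\label{lem:layout}
Let $H$ have an $r$-layout and no isolated vertices, and put $d=\lfloor n^{1/r}\rfloor$. There are random $W_1,\dots,W_m\in\Ub(n^2d)$, independent of $U$ and not depending on $G$, such that
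\[
\E\tr\prod_jW_jBW_j^*=t(H,G)+o(1)
\]
uniformly in the graph $G$ on $\nn$.
\end{lemma}

\begin{proof}
Suppose first that $n=d^r$, so that the space is $(\C^d)^{\otimes(2r+1)}$. Let $\iota_v$ embed $M_n(\C)$ as the operators on the factors in $I_v$. For $e_j=vw$, choose a permutation $R_j$ of the factors with $R_j(a\otimes b\otimes I)R_j^*=\iota_v(a)\iota_w(b)$. Take independent Haar unitaries $U_v\in\Ub(n)$ and put $W_j=R_j(U_v\otimes U_w\otimes I)$. The matrices $Y_v=U_vU$ are independent and Haar distributed, and
\[
W_jBW_j^*=\sum_{x,y}(A_G)_{xy}\,p_v(x)p_w(y),\qquad p_v(x):=\iota_v(Y_ve_xe_x^*Y_v^*).
\]

Expand the product. The \emph{span} of a vertex is the difference between the last and first indices of its edges. We integrate the $Y_v$ in order of increasing span. Suppose that $I_w$ meets $I_v$, where $w\neq v$, and that a factor $p_w$ stands between two factors $p_v$. Since $v$ and $w$ are neither adjacent nor interlaced, $w$ has smaller span and has already been removed. Thus all factors $p_v$ can be brought together. Their product vanishes unless their arguments agree, and then its expectation is $I/n$. The total is exactly $t(H,G)$.

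For general $n$, put $n_0=d^r$, so that $n_0/n\to1$. Define $R_j$ as above on $\C^{n_0}\otimes\C^{n_0}\otimes\C^d$ and as the identity on the orthogonal complement. Let $Y_v^0$ be the unitary polar factor of the upper left $n_0\times n_0$ block of $Y_v$. By invariance, these matrices are independent and Haar distributed on $\Ub(n_0)$. All but at most $n-n_0$ singular values of the block equal $1$, so $Y_v-(Y_v^0\oplus0)$ has rank at most $3(n-n_0)$. Replacing each $Y_v$ by $Y_v^0\oplus0$ therefore changes the normalized trace by $o(1)$. By the first case, the new expectation is $(n_0/n)^2t(H,G_0)$, where $G_0$ is induced on the first $n_0$ vertices. This equals $t(H,G)+o(1)$.
\end{proof}

The next lemma is in the spirit of the classical fact that every graph has a subdivision with a three-page book embedding; see~\cite{DW05}. Here, in effect, $2+1/r$ pages suffice.

\begin{lemma}\label{lem:stacks}
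Let $H$ have no isolated vertices and let $r\ge1$. There is an $L$ such that every graph obtained by replacing the edges of $H$ with paths of lengths at least $L$ has an $r$-layout.
\end{lemma}

\begin{proof}
Put $b=2r+1$. A vertex of \emph{type} $c\in\Z_b$ receives the set $\{cr+1,\dots,cr+r\}\subset\Z_b$. Consecutive types receive disjoint sets. We list the edges one at a time, always joining consecutive types, and we keep one stack for each element of $\Z_b$. A vertex $v$ is pushed onto the stacks in $I_v$ just before its first edge and popped just after its last. We require it to be on top of all these stacks whenever one of its edges is listed.

Any such listing is a layout. Indeed, suppose that two vertices sharing a stack were interlaced at times $i<j<k<l$. Both would be on that stack from time $j$ to time $k$, with one on top at time $j$ and the other at time $k$. This is impossible.

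First take the vertices of $H$ in turn. Give $v$ type $1$ and join it to $\deg v$ new vertices of type $0$. These new vertices are the free ends of growing paths, two for each edge of $H$, and we call them \emph{tokens}. They form a single pile on the stacks of type $0$. A token on top of its stacks can be \emph{moved} to an adjacent type: we join it to a new vertex of that type, which becomes the token.

We can thus move tokens between a pile of type $0$ and a pile of type $1$. We can also exchange the tops of these two piles. If two top tokens have types $c$ and $c+1$, move the first to type $c+1$ and then to type $c+2$. Both are again on top of their stacks, and their roles are reversed. After $b$ such leaps the types are again $0$ and $1$, and since $b$ is odd the tokens have changed places.

Using these operations, reorder the pile of type $0$ so that the two tokens of each edge are consecutive. Move the top token along a walk from $0$ to $1$ in the cycle $\Z_b$, and then join it to its mate, which removes both. Repeat until no tokens remain. Such walks exist with every length at least $b-1$, so all sufficiently large path lengths can be obtained independently.
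\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D_j=\Pi$ in~\eqref{eq:exp}. By~\eqref{eq:one} and Lemma~\ref{lem:basic}(i), asymptotic agreement of all densities implies isospectrality for any $d_n$. Under the hypothesis of (a) we have $d_n^m/n\to0$ for each $m$, so by Lemma~\ref{lem:vanish} the planar bipartite densities suffice.

Conversely, assume isospectrality. Lemma~\ref{lem:basic} gives $\Delta_m(n,1)\to0$ for all $m$. In particular $\kappa(K_2,G)=\tr B$ is determined. By Lemmas~\ref{lem:rigid} and~\ref{lem:subdivide}, so is $\kappa(H,\cdot)$ for every connected plane bipartite $H$ with at least two edges. Multiplicativity and~\eqref{eq:inv} now show that all planar bipartite densities are determined. This proves (a).

For (b), choose $r>1/\varepsilon$. For each $m$ we have $2m\lfloor n^{1/r}\rfloor\le d_n$ when $n$ is large. By Lemmas~\ref{lem:basic}(ii), \ref{lem:words} and~\ref{lem:layout}, the density of every graph with an $r$-layout is determined. Lemmas~\ref{lem:stacks} and~\ref{lem:subdivide} extend this to all graphs.
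\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
By~\cite[Theorem 7.16]{MR20}, two graphs are quantum isomorphic if and only if they admit equally many homomorphisms from every planar graph. We have $t(H,G\times K_2)=t(H,G)t(H,K_2)$, and $t(H,K_2)\neq0$ exactly when $H$ is bipartite. If $G$ is bipartite, then $t(H,G)=0$ for all other $H$. So (a) follows from Theorem~\ref{thm:main}(a).

The proof of Theorem~\ref{thm:main}(b) applies along any subsequence on which $d_n\ge n^\varepsilon$. Since homomorphism counts from all graphs determine a graph up to isomorphism~\cite{Lov67}, we obtain (b).

For (c) we use two results of~\cite{AMR19}: some non-isomorphic graphs are quantum isomorphic, and quantum isomorphism is undecidable. It remains to transfer them to bipartite graphs. Given $G$ on $a$ vertices, form $\widehat G$ as follows. Replace each vertex $v$ by a path $(v,0),(v,1),(v,2),(v,3)$, and attach $(i+1)(a+2)$ leaves to $(v,i)$. Join $(v,0)$ to $(w,3)$ whenever $v$ and $w$ are adjacent. This graph is bipartite, and
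\[
A_{\widehat G}=I_a\otimes R+A_G\otimes(e_0e_3^*+e_3e_0^*),
\]
where $R$ depends only on $a$. If a magic unitary $u$ intertwines $A_G$ and $A_{G'}$, then $u\otimes I$ intertwines $A_{\widehat G}$ and $A_{\widehat{G'}}$.

Conversely, suppose that $uA_{\widehat G}=A_{\widehat{G'}}u$. Summing row $x$ gives $\sum_y\deg(y)u_{xy}=\deg(x)1$. The entries of a row are mutually orthogonal, so $u_{xy}=0$ unless $\deg x=\deg y$. Degrees distinguish the four layers and the leaves. Hence $u$ is block diagonal, with magic unitaries $u^{(0)},\dots,u^{(3)}$ on the layers. The path edges force these four blocks to be equal, and the edges between layers $0$ and $3$ give $u^{(0)}A_G=A_{G'}u^{(0)}$. The same argument applies to permutation matrices. Thus $G\mapsto\widehat G$ preserves and reflects both isomorphism and quantum isomorphism, and (c) follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
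Apply Lemma~\ref{lem:product} with $a_j=b_j=P_n$, together with the concentration estimate in the proof of Lemma~\ref{lem:basic}. The spectral distributions converge almost surely, and
\[
\int x^m\,d\nu_G=\sum_{\sigma\in\NC(m)^2}c_\sigma(p)\,t(H_\sigma,G),\qquad
c_\sigma(p):=\sum_{\omega\ge\sigma}\mu(\sigma,\omega)\,p^{2m+2-\#\omega}.
\]
Each $c_\sigma$ is an integer polynomial with lowest term $p^{2m+2-\#\sigma}$, so it is positive for small $p>0$. The $H_\sigma$ are planar. Hence quantum isomorphism of $G$ and $G'$ implies equality of the three laws.

Conversely, the $m$th moment of $\nu_{G\times G}-2\nu_{G\times G'}+\nu_{G'\times G'}$ is
\[
\sum_{\sigma\in\NC(m)^2}c_\sigma(p)\big(t(H_\sigma,G)-t(H_\sigma,G')\big)^2 .
\]
This is a polynomial in $p$ with rational coefficients. If it vanishes at a transcendental number, it vanishes identically, and taking $p$ small shows that every square is zero. By Lemma~\ref{lem:curve}, all planar bipartite densities of $G$ and $G'$ then agree. As in the previous proof, the graphs are quantum isomorphic. An algorithm for equality of the laws would therefore decide quantum isomorphism of bipartite graphs with two queries, which we have seen to be impossible.
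\end{proof}

\end{document}
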